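# How Many Moments Does Differentially Private Latent Dirichlet Allocation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three moments identify an LDA model, and the private spectral algorithm of DeCarolis et al. reads the corpus only through them. We ask what this reduction costs. Fix the vocabulary and the number of topics, let $s$ bound the smallest singular value of the topic matrix from below, and let the $N$ documents have length at least $s^{-2}$. We prove that the best error of any $\epsilon$-differentially private function of the moments up to any fixed order is $\Theta(\min\{1,\,N^{-1/2}+s^{-3}/(\epsilon N)\})$. No placement or calibration of noise removes the factor $s^{-3}$. Privacy itself does not require it, however. Moments up to order $O(\log(1/s)/\epsilon)$ give error $O(N^{-1/2}+1/(\epsilon N))$ when $\epsilon\ge s^{1/3}$, which is optimal even with access to the documents. For two topics this order is also necessary.

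## 1 Introduction

Latent Dirichlet Allocation (LDA) [6] describes a corpus by $k$ topics $\mu_i$ and a Dirichlet parameter $\alpha$. The spectral algorithm [1, 2] estimates both through the flow

$$\text{corpus}\;\longrightarrow\;(\hat M_2,\hat M_3)\;\longrightarrow\;\text{whitened tensor}\;\longrightarrow\;\text{eigenvectors}\;\longrightarrow\;(\hat\mu,\hat\alpha).$$

DeCarolis, Ram, Esmaeili, Wang and Huang [8] make it differentially private by adding noise along a cut of this flow. They compare four cuts, called configurations, three of which calibrate the noise to a local sensitivity. Every one of their utility bounds contains the factor $\sigma_k(\hat M_2)^{-3/2}$, which is large when topics resemble each other.

All four cuts lie after the first arrow, where the documents have already been discarded. Our **goal** is **(1)** to find the best error of *any* private computation placed after that arrow, and **(2)** to find how many moments must be kept before discarding the documents costs nothing.

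An example explains the answer to **goal (1)**. With two words, a document is a frequency in $[0,1]$. The triples $(\frac14,\frac14,1)$ and $(\frac34,\frac34,0)$ have equal sums and equal sums of squares, but their sums of cubes differ by $3/16$. Now take two corpora, each concentrated within $s$ of $1/2$, that differ only in skewness. Their sums of cubes differ by about $Ns^3$. Inserting about $Ns^3$ triples into each makes their moments identical. A private function of the moments therefore cannot separate them unless $Ns^3\gtrsim1/\epsilon$, although neither contains an unusual document.

For **goal (2)**, we show that moments of order $r$ can filter out about $r$ inserted documents. A private mechanism must withstand about $1/\epsilon$ of them, so the required order is set by the privacy level.

**Comparison against the four configurations.** The results of [8] are upper bounds for particular mechanisms, and they involve an eigenvalue gap. Our lower bound covers every mechanism on the same flow, and our upper bounds need no gap. On the other hand, we treat the vocabulary size as a constant in the upper bounds, and we claim no running time for the high-order mechanism.

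**Summary of Contributions**

**(1)** The distance that privacy induces on moments is equivalent, up to constants, to the norm used for global sensitivity (Theorem 3). This limits data-dependent calibration for every function of the moments (Corollary 4).

**(2)** We determine the minimax error at every fixed order (Corollary 8). The factor $\sigma_k(M_2)^{-3/2}$ is unavoidable, even under approximate privacy.

**(3)** We give a purely private mechanism whose dependence on this factor decays like $r^{-3}e^{-c\epsilon r}$ in the order $r$ (Theorem 6).

**(4)** For two topics this decay is optimal up to the constant in the exponent (Theorem 7), and the order needed is $\Theta(\log(1/s)/\epsilon)$ (Corollary 9).

## 2 Related Work

Private tensor decomposition was studied in [24, 16] and applied to LDA in [8]. Worst-case errors for releasing a moment tensor itself are studied in [23]. Nguyen and Ho [21] give non-private minimax rates for LDA as topics approach each other. To our knowledge, no earlier work bounds the error of all private estimators that are functions of moments.

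For Gaussians and least squares, polynomial dependence on the condition number is removed by algorithms that clip or reweight individual records [17, 7]. We show that for LDA, low-order moments cannot replace this access. Mechanisms that depend only on a query's answer are called oblivious in [13], where they lose nothing for a single count. Montanari [20] shows that reduction to sufficient statistics can cost computation, whereas our loss is information-theoretic. The closest results in spirit are the space lower bounds of Dinur et al. [9] and Epasto, Lyu and Manurangsi [11]. They bound memory in bits for other tasks, while our summaries have unlimited precision.

We borrow several tools. The lower bound ends with a packing argument [14]. Our mechanism is the exponential mechanism [19] with an inverse-sensitivity score [3], analyzed as in reductions from privacy to robustness [15, 4]. To insert documents with prescribed moments we use the extremal argument of the Markov moment problem [18] and the finite differences of the easier Waring problem [25].

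## 3 Preliminaries and Notations

There are $d$ words and $k$ topics, with $2\le k\le d$. Let $\Omega\subset\mathbb R^d$ be the probability simplex and $\Omega_L=\Omega\cap L^{-1}\mathbb Z^d$. A document is represented by its word-frequency vector $x$. Under the model $\vartheta=(\mu,\alpha)$, we draw $\theta\sim\mathrm{Dir}(\alpha)$ and then $L$ independent words from $p=\mu\theta$. A corpus $X$ consists of $N$ independent documents.

As in [8], $\alpha_0=\sum_i\alpha_i$ is given. Fix $0<a<\alpha_0/k$ and let

$$\Theta_s=\Big\{(\mu,\alpha):\ \mu_i\in\Omega,\ \ \sigma_k(\mu)\ge s,\ \ \alpha_i\ge a,\ \ \textstyle\sum_i\alpha_i=\alpha_0\Big\}.$$

Since $M_2=\sum_i\frac{\alpha_i}{\alpha_0(\alpha_0+1)}\mu_i\otimes\mu_i$, we have $\sigma_k(M_2)\asymp\sigma_k(\mu)^2$. Thus $s^{-3}$ corresponds to $\sigma_k(M_2)^{-3/2}$. The loss is

$$\ell(\vartheta,\vartheta')=\min_\pi\max_i\big(|\alpha_i-\alpha'_{\pi(i)}|+\|\mu_i-\mu'_{\pi(i)}\|\big),$$

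where $\pi$ ranges over relabelings and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Differential privacy).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP on $\Omega$ (or on $\Omega_L$) if $\mathbb P[\mathcal A(X)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(X')\in E]+\delta$ for every event $E$ and all corpora $X,X'$ from that domain that differ in one document. We write $\epsilon$-DP when $\delta=0$.

Our default domain is $\Omega$, the closure of the set of documents of all lengths. Privacy on $\Omega_L$ is a weaker requirement.

Constants $c,C,s_0>0$ depend only on $d,k,\alpha_0,a$, and $c,C$ may change from line to line. Statements about LDA assume

$$s\le s_0,\qquad L\ge s^{-2},\qquad 1/N\le\epsilon\le1 .$$

The condition on $L$ says that the sampling noise within a document is no larger than the separation of the topics.

## 4 Differentially Private LDA from Moments

Let $S_r(X)=\sum_{x\in X}x^{\otimes r}$. We also regard a multiset $X$ as the linear functional $X[f]=\sum_{x\in X}f(x)$. The coordinates of a document sum to one, so knowing $S_r(X)$ is the same as knowing $X[f]$ for all polynomials $f$ of degree at most $r$. Write $X\equiv_rX'$ if $S_r(X)=S_r(X')$.

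**Definition 2 (Order of a mechanism).** A mechanism has *order $r$* if its output distribution depends on $X$ only through $S_r(X)$.

On $\Omega_L$, the empirical LDA moments of [8] are functions of $S_3(X)$. So all four configurations have order 3, including their calibration steps.

**Problem Statement.** Let $\mathrm{Err}_r$ be the infimum of all $\eta$ for which some $\epsilon$-DP mechanism of order $r$ has loss at most $\eta$ with probability at least $2/3$, under every $\vartheta\in\Theta_s$. It is nonincreasing in $r$, and we want to know how it decreases.

## 5 Sensitivity of the Moment Nodes

Let $\mathrm{dist}_r(X,X')$ be the least number of document replacements that lead from $X$ to $X'$, when a corpus may be exchanged at no cost for any $\equiv_r$-equivalent one. Every private mechanism of order $r$ satisfies group privacy with respect to $\mathrm{dist}_r$.

**Theorem 3 (Distance induced on moments).** There is $K=K(d,r)$ such that, on $\Omega$ and on every $\Omega_L$, all corpora of equal size satisfy

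$$\tfrac12\|S_r(X)-S_r(X')\|_1\;\le\;\mathrm{dist}_r(X,X')\;\le\;K\big(1+\|S_r(X)-S_r(X')\|_1\big).$$

The proof is in Appendix A. The constant depends on neither $N$ nor $L$, and the two corpora need not share any document.

### 5.1 Limits of Data-dependent Calibration

Smooth sensitivity [22] and propose-test-release [10] add less noise on benign data. After the moment nodes, noise of a fixed size already achieves what they can, up to constants.

**Corollary 4.** Let $F(X)$ be any function of $S_r(X)$ with values in a metric space $(\mathcal Y,\mathsf d)$, and let $\epsilon\le1$. Call $X'$ *near* $X$ if $\|S_r(X)-S_r(X')\|_1\le12d^r/\epsilon$.

1. Add Laplace noise of scale $2/\epsilon$ to each entry of $S_r(X)$, pass to an $\ell_1$-nearest realizable summary, and apply $F$. This is $\epsilon$-DP. With probability at least $2/3$, its error is at most $\sup_{X'\text{ near }X}\mathsf d(F(X),F(X'))$.
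2. For any near pair, every $\epsilon$-DP mechanism of order $r$ errs on $X$ or on $X'$ by at least $\frac12\mathsf d(F(X),F(X'))$, with probability at least $\kappa(d,r)>0$.

## 6 Differentially Private Moment Mechanisms

Both of our mechanisms judge a candidate model in its own whitened coordinates. Define

$$A_\vartheta=(\mu\mu^\top+s^2I)^{-1/2},\qquad A_{\vartheta\vartheta'}=(\mu\mu^\top+\mu'\mu'^\top+s^2I)^{-1/2}.$$

Let $\mathcal E_\vartheta$ and $\mathcal E_{\vartheta\vartheta'}$ be the images of the unit ball under these matrices, so that $\mathcal E_{\vartheta\vartheta'}\subset\mathcal E_\vartheta\cap\mathcal E_{\vartheta'}$. Put

$$\rho(\vartheta,\vartheta')=\min_\pi\max_i\big(|\alpha_i-\alpha'_{\pi(i)}|+\|A_{\vartheta\vartheta'}(\mu_i-\mu'_{\pi(i)})\|\big).$$

Then $c\ell\le\rho\le\min\{\ell/s,\ \alpha_0+2\}$. For a linear functional $\Lambda$ on polynomials and a candidate $\gamma\in\Theta_s$, let

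$$\|\Lambda\|_\gamma=\sum_{j=1}^r\frac{H^j}{j!}\sup_{u\in\mathcal E_\gamma}\big|\Lambda[\langle u,\cdot\rangle^j]\big|,\qquad H=8e^{10}.$$

The expectation $\mathbb E_\gamma$ over one document is such a functional. Finally, put

$$\eta_*=\frac1{\sqrt N}+\frac1{\epsilon N},\qquad\qquad\eta_r=\frac1{\epsilon N\,r^3s^3}.$$

### 6.1 Order Three: Perturbation on the Moments

Add Laplace noise of scale $2/\epsilon$ to each entry of $S_3(X)$. Read the result $\hat S$ as the functional $\langle u,\cdot\rangle^j\mapsto\langle\hat S,u^{\otimes j}\otimes\mathbf 1^{\otimes(3-j)}\rangle$. Output a minimizer of $\|\hat S/N-\mathbb E_\gamma\|_\gamma$ over $\gamma\in\Theta_s$.

### 6.2 Order $r$: Counting Replaced Documents

**Procedure 1.** The constants $C_1,C_2,c_1$ are fixed in Appendix C.

1. Set $\eta=C_1(\eta_*+\eta_re^{-c_1\epsilon r})$. Fix a maximal set $G\subset\Theta_s$ whose distinct members have $\rho>\eta$.
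2. For $\gamma\in G$, let $t(\gamma)$ be the least $t\le N$ for which there are multisets $U,V\subset\Omega$ of size $t$ with $\|(X+U-V)/N-\mathbb E_\gamma\|_\gamma\le C_2\eta$. If there is none, let $t(\gamma)=N$.
3. Output $\gamma$ with probability proportional to $e^{-\epsilon t(\gamma)/2}$.

The score depends only on $S_r(X)$, and replacing one document changes it by at most 1. So the procedure is $\epsilon$-DP and has order $r$.

### 6.3 Utility Guarantees

The proofs are in Appendices C and D.

**Theorem 5 (Order three).** The mechanism of Section 6.1 is $\epsilon$-DP. With probability at least $2/3$, its loss is at most $C\big(N^{-1/2}+s^{-3}/(\epsilon N)\big)$.

**Theorem 6 (Order $r$).** For $3\le r\le\min\{N,s^{-1/2}\}$, Procedure 1 gives

$$\mathrm{Err}_r\le C\big(\eta_*+\eta_r\,e^{-c\epsilon r}\big).$$

**Theorem 7 (Lower bound).** For $3\le r\le1/s$,

$$\mathrm{Err}_r\ge c\big(\eta_*+\min\{1,\eta_r\}\,e^{-C\epsilon r^{k-1}}\big),$$

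with constants independent of $d$. Moreover:

1. The bound holds for $(\epsilon,\delta)$-DP whenever $\delta\le c\,\epsilon\,e^{-C\epsilon r^{k-1}}$.
2. It also holds when privacy is required only on $\Omega_L$, with constants that then depend on $r$.
3. The term $c\eta_*$ applies to all $\epsilon$-DP mechanisms, including those that read the documents.

### 6.4 Comparison of Orders

Theorems 5 and 7 give the rate at every fixed order.

**Corollary 8 (Fixed order).** Let $3\le r\le 1/s$. Up to constants that may depend on $r$, on either domain,

$$\mathrm{Err}_r\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac1{\epsilon Ns^3}\Big\}.$$

**Corollary 9 (The order needed).** Let $\epsilon\ge s^{1/3}$, $s^{-1}\le N\le s^{-2}$ and $r\ge3$. Then

$$\mathrm{Err}_r\ge N^{-0.01}\ \text{ if }\ r^{k-1}\le\frac{c\log(1/s)}\epsilon,\qquad\quad\mathrm{Err}_r\le\frac C{\sqrt N}\ \text{ if }\ r\ge\frac{C\log(1/s)}\epsilon .$$

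For $k=2$ the two thresholds agree up to a constant factor.

**Remark 10 (Fixed vs. growing order).** At fixed order, reaching a small constant error takes $\Theta(s^{-3}/\epsilon)$ documents, however long they are. For $\epsilon\ge s^{1/3}$, Theorem 6 with $r=N$ needs only $O(\log(1/s)/\epsilon)$ documents.

**Remark 11 (Prior vs. topics).** The lower bound already holds for $\alpha$ alone. When $\eta_r\ge N^{-1/2}$, the same proof bounds the error in the topics alone by $s$ times the second term of Theorem 7. At fixed order this scales as $\sigma_k(M_2)^{-1}/(\epsilon N)$.

## 7 Conclusion

The cost of poor conditioning in private spectral LDA is incurred when the corpus is reduced to three moments, and no later step can recover it. Keeping moments up to order about $\log(1/s)/\epsilon$ removes it.

Two gaps remain. For $k\ge3$ we locate the required order only between $(\log(1/s)/\epsilon)^{1/(k-1)}$ and $\log(1/s)/\epsilon$. Also, the explicit dependence of the lower bound on $r$ is proved on $\Omega$ and not on $\Omega_L$.

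## References

[1] A. Anandkumar, D. Foster, D. Hsu, S. Kakade, Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. NeurIPS 2012.

[2] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[3] H. Asi, J. Duchi. Near instance-optimality in differential privacy. 2020.

[4] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML 2023.

[5] R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.

[6] D. Blei, A. Ng, M. Jordan. Latent Dirichlet allocation. JMLR, 2003.

[7] G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo, A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. COLT 2024.

[8] C. DeCarolis, M. Ram, S. Esmaeili, Y.-X. Wang, F. Huang. An end-to-end differentially private latent Dirichlet allocation using a spectral algorithm. arXiv:1805.10341.

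[9] I. Dinur, U. Stemmer, D. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT 2023.

[10] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[11] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209.

[12] C.-G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie, 1968.

[13] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[14] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[15] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.

[16] H. Imtiaz, A. Sarwate. Distributed differentially-private algorithms for matrix and tensor factorization. arXiv:1804.10299.

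[17] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.

[18] M. Krein, A. Nudelman. *The Markov Moment Problem and Extremal Problems.* AMS, 1977.

[19] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[20] A. Montanari. Computational implications of reducing data to sufficient statistics. arXiv:1409.3821.

[21] V. Nguyen, N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

[22] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[23] Settling pure differentially private covariance estimation. arXiv:2612.11336.

[24] Y. Wang, A. Anandkumar. Online and differentially-private tensor decomposition. NeurIPS 2016.

[25] E. M. Wright. An easier Waring's problem. J. London Math. Soc., 1934.

---

# Appendix

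The published results we use are stated as (E1)–(E4) in Appendix E.

## A. Sensitivity Proofs

### A.1 Inserting documents with prescribed moments

**Lemma 12.** Let $\Lambda$ be a linear functional on univariate polynomials of degree at most $r$, with $\Lambda[1]=0$ and $|\Lambda[f]|\le W\sup_{[-1,1]}|f|$. Then $\Lambda=V-U$ for multisets $U,V\subset[-1,1]$ with $|U|=|V|\le W+r+2$.

*Proof.* By Hahn–Banach and Carathéodory, $\Lambda$ is integration against a signed measure $\nu$ on $[-1,1]$ with at most $r+2$ atoms and total variation at most $W$. Let $F(y)=\nu((y,\infty))$. This function vanishes outside $[-1,1]$, and $\Lambda[f]=\int f'F$. Write $F=\lfloor F\rfloor+\varphi$.

The set $\{(\int_{-1}^1y^j\psi)_{j=0}^r:0\le\psi\le1\}$ is compact and convex. Start at the point given by $\varphi$ and increase the last coordinate as far as possible. The resulting boundary point has a supporting hyperplane, so its $\psi$ maximizes $\int Q\psi$ for a nonzero polynomial $Q$ of degree at most $r$. Hence $\psi$ is the indicator of $\{Q>0\}\cap[-1,1]$.

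The functions $\psi$ and $\varphi$ have the same moments below degree $r$. So $\Lambda[f]=\int f'\tilde F$, where $\tilde F=\lfloor F\rfloor+\psi$. This is an integer-valued step function of total variation at most $W+2(r+2)$. Take $U$ to be its upward jumps and $V$ its downward jumps, with multiplicity. ∎

**Lemma 13.** Let $X,X'$ be multisets of equal size in the face of $\Omega$ spanned by the first $q\ge2$ words. Put $z=(x_i-1/q)_{i<q}$ and $\Delta_j=\max_{|\beta|=j}|X[z^\beta]-X'[z^\beta]|$. There are multisets $U,V$ of equal size in that face, with $X\cup U\equiv_rX'\cup V$, such that

$$|U|\le K\Big(r^{q-1}+\sum_{j=1}^r\frac{(Kr)^j}{j!}\Delta_j\Big),\qquad K=K(q).\tag{1}$$

If $X,X'\subset\Omega_L$, we may instead take $U,V\subset\Omega_L$ with

$$|U|\le K(q,r)\Big(1+\sum_{j=1}^r\Delta_j\Big).\tag{2}$$

*Proof of (1).* Let $\Lambda=X-X'$ and use the variable $\zeta=q^2z$. The cube $\|\zeta\|_\infty\le1$ lies in the face. We split $\Lambda$ into functionals supported on lines.

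For $1\le j\le r$, let $J$ be the least power of two with $J\ge j$, and let $G_j=\{0,1/J,\dots,1\}^{q-2}$. These grids are nested, and $|G_r|\le(2r)^{q-2}$. The univariate Lagrange polynomials for the nodes $i/J$ have total absolute coefficient sum at most

$$\sum_{i=0}^J\frac{2^JJ^J}{i!\,(J-i)!}\le(4e)^J.$$

A form $f(\zeta)$ of degree $j$ has the same coefficients as $w\mapsto f(1,w)$. Interpolating the latter on $G_j$ gives weights, independent of $f$, with

$$\Lambda[f]=\sum_{w\in G_j}\lambda_{j,w}f(1,w),\qquad\sum_w|\lambda_{j,w}|\le K^j\Delta_j .$$

Set $\lambda_{j,w}=0$ for $w\notin G_j$. Define $\Lambda_w[1]=0$ and $\Lambda_w[y^j]=\lambda_{j,w}$. Then for every $f$ of degree at most $r$,

$$\Lambda[f]=\sum_{w\in G_r}\Lambda_w\big[y\mapsto f(y,yw)\big].$$

By (E2), Lemma 12 applies to $\Lambda_w$ with $W=\sum_jr^j|\lambda_{j,w}|/j!$. Place the resulting points on the segment $\{(y,yw):|y|\le1\}$ and sum over $w$.

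*Proof of (2).* Associate with a document the polynomial $g_x(y)=\prod_{i<q}(1+y_i)^{Lx_i}$. Its coefficients $\prod_i\binom{Lx_i}{\beta_i}$, $|\beta|\le r$, span the polynomials of degree at most $r$ on the face. So two multisets are $\equiv_r$-equivalent exactly when their sums of $g_x$ agree up to degree $r$. Since $\deg g_x\le L$, we may assume $r\le L$.

Put $t=1+\sum_j\Delta_j$, and let implied constants depend on $q$ and $r$. The polynomial $\sum_Xg_x-\sum_{X'}g_x$ has integer coefficients and no constant term. Its coefficients of degree $j\le r$ are $O(tL^j)$.

Let $h=\lfloor L/r\rfloor\ge L/(2r)$. For $1\le j\le r$ and integers $0\le a_l\le h$, consider the block

$$\prod_{l=1}^j\big((1+y_{i_l})^{a_l}-1\big).$$

It is a signed sum of $2^j$ polynomials $g_x$ with $x\in\Omega_L$, half of each sign. Its only term of degree at most $j$ is $a_1\cdots a_j\,y_{i_1}\cdots y_{i_j}$. Its coefficients of degree $j'$ are at most $L^{j'}$.

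An integer $b\ge0$ is a sum of at most $b/h^j+j$ products $a_1\cdots a_j$: divide by $h^j$ and write any remainder in base $h$. Hence $O(t)$ signed blocks cancel all terms of degree $j$. They leave lower degrees unchanged and keep the coefficients of each higher degree $j'$ at $O(tL^{j'})$. Do this for $j=1,\dots,r$ in turn. ∎

We use Lemma 13 through the following observation. Let $X_0,X_0'$ be obtained by deleting $T$ documents from each of $X,X'$. Then

$$X_0\cup U\equiv_rX_0'\cup V\ \text{ and }\ |U|=|V|\le T\quad\Longrightarrow\quad\mathrm{dist}_r(X,X')\le2T.\tag{3}$$

Indeed, pad $U$ and $V$ to size $T$ with copies of one document, and follow the path $X\to X_0\cup U\equiv_rX_0'\cup V\to X'$.

### A.2 Proof of Theorem 3

One replacement changes $S_r$ by at most 2 in $\ell_1$, which gives the first inequality.

For the second, let $t=\|S_r(X)-S_r(X')\|_1$ and $T=\lceil K'(1+t)\rceil$. If $T>N$ there is nothing to prove. Otherwise delete the same uniformly random set of $T$ indices from both corpora. The remaining difference of summaries has mean $(1-T/N)(S_r(X)-S_r(X'))$, and each entry has variance at most $T$. For some choice of indices, its $\ell_1$ norm is therefore at most $t+d^r\sqrt T$.

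Lemma 13 with $q=d$ gives $U,V$ of size $O_{d,r}(1+t+\sqrt T)$. This is at most $T$ when $K'=K'(d,r)$ is large. Apply (3). ∎

### A.3 Proof of Corollary 4

With probability at least $2/3$ the noise has $\ell_1$ norm at most $6d^r/\epsilon$. The nearest realizable summary is then within $12d^r/\epsilon$ of $S_r(X)$, which proves part 1.

For a near pair, Theorem 3 gives $\epsilon\,\mathrm{dist}_r(X,X')\le K'(d,r)$. Let $E$ be the open ball of radius $\frac12\mathsf d(F(X),F(X'))$ about $F(X)$. By (E4), $\mathbb P[\mathcal A(X)\notin E]+\mathbb P[\mathcal A(X')\in E]\ge e^{-K'}$. This proves part 2. ∎

## B. Lemmas regarding LDA Moments

**Lemma 14.** Let $\vartheta,\vartheta'\in\Theta_s$, $\rho=\rho(\vartheta,\vartheta')$, and

$$\xi_j=\sup_{u\in\mathcal E_{\vartheta\vartheta'}}\big|\mathbb E_\vartheta\langle u,x\rangle^j-\mathbb E_{\vartheta'}\langle u,x\rangle^j\big|.$$

There are constants $C$, $K_0\ge1$ and $\xi_*>0$ such that:

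- **(a)** $\mathbb E_\vartheta\|A_\vartheta x\|^j\le(C\sqrt j)^j$ for all $j\ge1$.
- **(b)** $\xi_j\le\rho\,(C\sqrt j)^j$ for all $j\ge1$.
- **(c)** If $\xi_1,\xi_2\le\xi_*$, then $\mathcal E_\vartheta\cup\mathcal E_{\vartheta'}\subset K_0\mathcal E_{\vartheta\vartheta'}$.
- **(d)** $\rho\le C\max\{\xi_1,\xi_2,\xi_3\}$.

Call a pair *comparable* if the inclusion in (c) holds. By (b), every pair with $\rho\le c$ is comparable.

*Proof.* **(a)** Let $u\in\mathcal E_\vartheta$. Then $|\langle u,p\rangle|\le1$ and $\|u\|\le1/s\le\sqrt L$. For complex $z$, Hoeffding's lemma gives

$$|\phi_p(z)|\le e^{(|z|+|z|^2/2)/L},\qquad\text{where }\ \phi_p(z)=\sum_wp_we^{zu_w/L}.$$

Since $\mathbb E[e^{z\langle u,x\rangle}\mid p]=\phi_p(z)^L$, we get $\mathbb E|\langle u,x\rangle|^j\le(C\sqrt j)^j$. Apply this to the columns of $A_\vartheta$.

**(b)** Relabel so that the identity attains $\rho$. Fix $\theta$ and $u\in\mathcal E_{\vartheta\vartheta'}$, and put $p=\mu\theta$, $p'=\mu'\theta$. Then $|\langle u,p-p'\rangle|\le\rho$ and $\|p-p'\|\le C\rho$. Expanding the exponential to second order gives

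$$L|\phi_p(z)-\phi_{p'}(z)|\le|z|\rho+\|p-p'\|_\infty\frac{\|u\|^2}L|z|^2e^{|z|}.$$

Together with the bound in (a), this yields $|\phi_p^L-\phi_{p'}^L|\le\rho\,e^{C|z|^2}$ for $|z|\ge1$.

The Dirichlet laws form an exponential family and $\alpha$ lies in a compact set. So their KL divergence is at most $C\|\alpha-\alpha'\|^2$, and their total variation distance is at most $C\rho$. The two moment generating functions of $\langle u,x\rangle$ therefore differ by at most $\rho\,e^{C|z|^2}$ for $|z|\ge1$. Cauchy's estimate on $|z|=\sqrt j$ proves (b).

**(c)** Write $A=A_{\vartheta\vartheta'}$, $B=A\mu$ and $B'=A\mu'$, with columns $b_i,b_i'$ of norm at most 1. For $u\in\mathcal E_{\vartheta\vartheta'}$, let $u^2,u^3$ denote entrywise powers. The averages over distinct tokens

$$\frac{L^2\langle u,x\rangle^2-L\langle u^2,x\rangle}{L(L-1)},\qquad\frac{L^3\langle u,x\rangle^3-3L^2\langle u,x\rangle\langle u^2,x\rangle+2L\langle u^3,x\rangle}{L(L-1)(L-2)}$$

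have conditional means $\langle u,p\rangle^2$ and $\langle u,p\rangle^3$. We have $\|u^2\|\le L$, $\|u^3\|\le L^2$ and $\|A^{-1}\|\le C$, so these are polynomials in $Ax$ with bounded coefficients.

By polarization, for $j\le3$ the tensors $\mathbb E(Ap)^{\otimes j}$ of the two models differ by at most $C\max_{i\le j}\xi_i$. By (E1), the tensors $T_j=\sum_i\alpha_ib_i^{\otimes j}$ and their counterparts $T_j'$ satisfy

$$\|T_j-T_j'\|\le C\max_{i\le j}\xi_i\qquad(j=2,3).\tag{4}$$

Under the hypothesis of (c), $aB'B'^\top\preceq T_2'\preceq\alpha_0BB^\top+C\xi_*I$. Substitute this into $I=BB^\top+B'B'^\top+s^2A^2$. For small $\xi_*$ we get $I\preceq K_0^2(BB^\top+s^2A^2)$, that is, $A^{-2}\preceq K_0^2A_\vartheta^{-2}$. This says $\mathcal E_\vartheta\subset K_0\mathcal E_{\vartheta\vartheta'}$. The argument for $\vartheta'$ is the same.

**(d)** Since $\rho$ is bounded, we may assume $\xi_1,\xi_2\le\xi_*$. Then $B^\top B\succeq K_0^{-2}\mu^\top A_\vartheta^2\mu\succeq I/(2K_0^2)$, and likewise for $B'$. So $(B,\alpha)$ and $(B',\alpha')$ lie in a fixed compact set on which the columns are independent.

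On this set, $(B,\alpha)\mapsto(T_2,T_3)$ is injective up to relabeling, by (E1). Its differential is also injective. To see this, suppose $\dot T_2=\dot T_3=0$, and choose $b_i^*$ with $\langle b_i^*,b_l\rangle=\mathbf 1\{i=l\}$. Contracting $\dot T_3$ twice with $b_i^*$ gives

$$\dot\alpha_ib_i+\alpha_i\big(\dot b_i+2\langle\dot b_i,b_i^*\rangle b_i\big)=0.$$

So $\dot b_i=\tau_ib_i$ with $\dot\alpha_i+3\alpha_i\tau_i=0$. Contracting $\dot T_2$ gives $\dot\alpha_i+2\alpha_i\tau_i=0$. Hence $\tau_i=\dot\alpha_i=0$.

It follows that $\rho\le C(\|T_2-T_2'\|+\|T_3-T_3'\|)$. Otherwise a sequence of counterexamples would have a subsequence converging, after relabeling, to a single point, where the differential could not be injective. Now use (4). ∎

We often use that $\sum_j(C\sqrt j)^j/j!$ converges for every $C$. In particular, the empirical mean of $(A_\vartheta x)^{\otimes j}$ has expected Frobenius error at most $(\mathbb E\|A_\vartheta x\|^{2j}/N)^{1/2}$. So (a) gives, uniformly in $r$,

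$$\mathbb E\,\|X/N-\mathbb E_\vartheta\|_\gamma\le C/\sqrt N\qquad\text{whenever }\mathcal E_\gamma\subset K_0\mathcal E_\vartheta.\tag{5}$$

## C. Utility Proofs

### C.1 Proof of Theorem 5

Privacy holds because $S_3$ has $\ell_1$ sensitivity 2. Every $u\in\mathcal E_\vartheta$ has $\|u\|_\infty\le1/s$. By (5) and Markov's inequality, with probability at least $2/3$ the objective at the true $\vartheta$ is at most $\eta'=C(N^{-1/2}+s^{-3}/(\epsilon N))$. The objective at the minimizer $\gamma$ is no larger. Thus $\xi_1,\xi_2,\xi_3\le2\eta'$ for the pair $(\vartheta,\gamma)$, and Lemma 14(d) finishes the proof. ∎

### C.2 Polynomials that ignore inserted documents

Let $h\in\{1,2,3\}$. Call a power series $f$ *$\kappa$-close to $y^h$* if $f(0)=0$ and, for every $j$, the $j$-th coefficient of $f-y^h$ has absolute value at most $\kappa H^j/j!$.

**Lemma 15.** For every $\kappa\in(0,1)$ there is $K_\kappa$ with the following properties.

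- **(a)** If $r\ge3$ and $Y/r\ge\kappa^{-1/2}$, there is a polynomial $f$ of degree at most $r$, $\kappa$-close to $y^h$, with $|f|\le(9Y/r)^h$ on $[-Y,Y]$.
- **(b)** If $r\ge K_\kappa$ and $y_1,\dots,y_m\in\mathbb R$ with $m\le r/2$, there is a polynomial $f$ of degree at most $r$, $\kappa$-close to $y^h$, with $|f(y_i)|\le K_\kappa$ for all $i$.

*Proof.* Suppose $g_0(y)=y+\sum_{j\ge3}g_jy^j$ with $|g_j|\le\lambda^{1-j}/j!$ and $\lambda\ge1$. The coefficients of $g_0^h$ are dominated by those of $\lambda^he^{hy/\lambda}$, and $g_0^h-y^h$ has no terms below degree $h+2$. So $g_0^h$ is $\lambda^{-2}$-close to $y^h$.

**(a)** Let $n$ be the largest odd integer at most $r/3$, so that $n\ge r/9$. Put $\lambda=Y/n$ and $g_0(y)=\pm\lambda\,\mathsf T_n(y/Y)$, where $\mathsf T_n$ is the Chebyshev polynomial and the sign makes $g_0'(0)=1$. The coefficient condition follows from (E2). Take $f=g_0^h$.

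**(b)** Put $\lambda=\sqrt{2/\kappa}$ and $g(y)=(\lambda\sin(y/\lambda))^h$. Then $g$ is $\kappa/2$-close to $y^h$. It satisfies $|g|\le\lambda^3$ on $\mathbb R$ and $|g(z)|\le\lambda^3e^{3|z|}$ on $\mathbb C$.

Let $n=\lceil r/2\rceil\ge m$. For any $y\ge0$, the average of $\log\frac{n+y}{|b-y|}$ over $b\in[n,2n]$ is at most 4. Indeed, for $y\ge3n$ the ratio is at most 4, and for $y\le3n$ the average is at most $\log4+1+\log2$. So some radius $b\in[n,2n]$ satisfies

$$\prod_i\frac{n+|y_i|}{\big|b-|y_i|\big|}\le e^{4n}.$$

Let $\omega(y)=y^n\prod_i(y-y_i)$, and define $f$ by Hermite's contour formula

$$f(y)=\frac1{2\pi\mathrm i}\oint_{|z|=b}g(z)\,\frac{\omega(z)-\omega(y)}{\omega(z)(z-y)}\,dz.$$

This is a real polynomial of degree at most $n+m-1\le r$. By Cauchy's formula, $f(y_i)$ equals $g(y_i)$ if $|y_i|<b$ and equals $0$ otherwise. So $|f(y_i)|\le\lambda^3$.

For $|y|\le n/2$,

$$g(y)-f(y)=\frac1{2\pi\mathrm i}\oint_{|z|=b}\frac{g(z)\,\omega(y)}{\omega(z)(z-y)}\,dz.$$

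This vanishes to order $n$ at zero. Its modulus is at most $2\lambda^3e^{6n}2^{-n}e^{4n}\le\lambda^3e^{10n}$. For $n\le j\le2n$ we have $j!\le(2n)^j$, so its $j$-th coefficient is at most

$$\lambda^3e^{10n}(2/n)^j\le\lambda^3(4e^{10})^j/j!\le\lambda^32^{-n}H^j/j!.$$

For large $r$ we have $\lambda^32^{-n}\le\kappa/2$. Since $f-y^h$ has no terms above degree $2n$, $f$ is $\kappa$-close to $y^h$. ∎

**Lemma 16.** Let $3\le r\le s^{-1/2}$ and $R=1/(rs)$. Let $\gamma,\gamma'\in\Theta_s$ and $\rho=\rho(\gamma,\gamma')$. Suppose that on polynomials of degree at most $r$,

$$\mathbb E_\gamma-\mathbb E_{\gamma'}=\Lambda+\Lambda'+(V-U)/N,$$

where $\|\Lambda\|_\gamma\le\eta'$, $\|\Lambda'\|_{\gamma'}\le\eta'$, and $U,V\subset\Omega$ have size $t$. Then:

1. $\rho\le C(\eta'+tR^3/N)$.
2. If $r\ge C$ and $t\le r/4$, then $\rho\le C(\eta'+t/N)$.
3. If $\eta'\le c$ and the pair is not comparable, then $t\ge cN/R^2$.

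*Proof.* Let $u\in\mathcal E_{\gamma\gamma'}$, and let $f$ have degree at most $r$ and be $\kappa$-close to $y^h$. The coefficients of $f$ are at most $2H^j/j!$. Apply the identity to $f(\langle u,\cdot\rangle)$, and bound the contribution of $f-y^h$ to the left side by Lemma 14(b). This gives

$$\big|\mathbb E_\gamma\langle u,x\rangle^h-\mathbb E_{\gamma'}\langle u,x\rangle^h\big|\le C\kappa\rho+4\eta'+\frac{2t}N\max_{x\in U\cup V}|f(\langle u,x\rangle)|.\tag{6}$$

Fix $\kappa$ so small that the term $C\kappa\rho$ is at most $\xi_*/2$ and contributes at most $\rho/2$ to the right side of Lemma 14(d). Take $s_0\le\kappa$, so that $R\ge s^{-1/2}\ge\kappa^{-1/2}$.

On $\Omega$ we have $|\langle u,x\rangle|\le1/s$. Lemma 15(a) with $Y=1/s$ makes the maximum in (6) at most $(9R)^h$. Using $h\le3$ and Lemma 14(d) gives part 1. Using $h\le2$ and Lemma 14(c) gives part 3. For part 2, apply Lemma 15(b) to the $2t$ points $\langle u,x\rangle$, $x\in U\cup V$, and use Lemma 14(d) again. ∎

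### C.3 Proof of Theorem 6

Unnumbered constants in this proof do not depend on $C_1\ge1$ or $c_1$. The loss is bounded on $\Theta_s$, so we may assume that $\eta$ is below a small constant. Put $n=\epsilon N$, $R=1/(rs)$ and $D=k(d+1)$. By the definition of $\eta$,

$$n\eta\ge C_1,\qquad R^3/(n\eta)\le e^{c_1\epsilon r}/C_1.\tag{7}$$

**A candidate with score zero.** By maximality, some $\gamma_0\in G$ has $\rho(\vartheta,\gamma_0)\le\eta$. This pair is comparable, so Lemma 14(b) gives $\|\mathbb E_\vartheta-\mathbb E_{\gamma_0}\|_{\gamma_0}\le C\eta$. By (5), a suitable $C_2$ makes $t(\gamma_0)=0$ with probability at least $0.9$. Assume this event.

Lemma 16 now applies to $\gamma_0$ and any $\gamma$ with $t(\gamma)<N$, taking $t=t(\gamma)$ and $\eta'=C_2\eta$. The lower bounds on $t(\gamma)$ below hold trivially when $t(\gamma)=N$.

Write $\rho=\rho(\gamma_0,\gamma)$, and call $\gamma$ *far* if $\rho\ge C\eta$ for a large constant $C$. For far $\gamma$, part 1 of the lemma gives $t(\gamma)\ge cN\rho/R^3$. Part 2 shows that $t(\gamma)\ge cN\rho$, or $t(\gamma)>r/4$, or $r\le C$. In all cases,

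$$e^{-\epsilon t(\gamma)/2}\le e^{-cn\rho}+Ce^{-c\epsilon r}e^{-cn\rho/R^3}.\tag{8}$$

**Far candidates comparable to $\gamma_0$.** Measure labeled parameter differences by the norm $\max_i(|\delta\alpha_i|+\|A_{\gamma_0}\delta\mu_i\|)$ on $\mathbb R^D$. After relabeling, a comparable $\gamma$ lies within $K_0\rho$ of $\gamma_0$. Distinct comparable candidates $\gamma,\gamma'$ are at least $\eta/K_0$ apart, because $\mathcal E_{\gamma\gamma'}\subset\mathcal E_\gamma\subset K_0\mathcal E_{\gamma_0}$. By volume, at most $C2^{jD}$ of them have $\rho\le2^j\eta$.

Sum (8) over dyadic shells, using $\sum_j2^{jD}e^{-2^j\lambda}\le C\lambda^{-D}$. The total weight is at most

$$C(n\eta)^{-D}+Ce^{-c\epsilon r}\big(R^3/(n\eta)\big)^D.$$

By (7), this is at most $C\,C_1^{-D}$ when $c_1$ is small.

**Candidates not comparable to $\gamma_0$.** These have $\rho\ge c$. Parts 2 and 3 of Lemma 16, together with $r\le N$, bound each weight by $Ce^{-c\epsilon r-cn/R^2}$.

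Since $\rho\le\ell/s$, a volume bound gives $|G|\le C(s\eta)^{-D}$. Using $1/s\le R^2$, $\eta\le1$ and (7),

$$|G|\le C(R/\eta)^{2D}\le C\,C_1^{-2D}(n/R^2)^{2D}e^{2Dc_1\epsilon r}.$$

So their total weight is at most $C\,C_1^{-2D}$ when $c_1$ is small.

Choose $C_1$ so that the two totals add to at most $0.1$. As $\gamma_0$ has weight 1, the output $\gamma$ is far with conditional probability at most $0.1$. Otherwise $\ell(\vartheta,\gamma)\le\ell(\vartheta,\gamma_0)+\ell(\gamma_0,\gamma)\le C\eta$. ∎

## D. Lower Bound Proofs

### D.1 Proof of Theorem 7 and Remark 11

We use only the first $k$ words, so we may take $d=k$.

**The models.** Let $\tau_0=\alpha_0/k-a$ and $o=\mathbf 1/k$. For $\tau\in[0,\tau_0]$, define $\vartheta_\tau$ by

$$\alpha(\tau)=\alpha_0o+\tau(e_1-e_2),\qquad\mu_i(\tau)=o+2s\,\Sigma_\tau^{-1/2}\big(e_i-\alpha(\tau)/\alpha_0\big).$$

Here $\Sigma_\tau$ is the covariance of $\mathrm{Dir}(\alpha(\tau))$, acting on vectors with zero sum. It is smooth in $\tau$ and satisfies $cI\preceq\Sigma_\tau\preceq I$. For small $s$ the topics lie in $\Omega$. If $w$ has coordinate sum $\bar w$, then

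$$\|\mu w\|^2\ge\bar w^2/k+4s^2\|w-\bar w\alpha/\alpha_0\|^2\ge s^2\|w\|^2.$$

So $\vartheta_\tau\in\Theta_s$. By construction, the mean and covariance of $p=\mu\theta$ do not depend on $\tau$. Hence neither do those of $x$.

Under any relabeling, $\alpha(\tau)$ and $\alpha(\tau')$ differ by at least $|\tau-\tau'|$ in some coordinate, as their largest entries show. Also $\mu\alpha=\mu'\alpha'=\alpha_0o$ gives $\mu(\alpha-\alpha')=(\mu'-\mu)\alpha'$. So under any relabeling, some pair of topics differs by at least $s|\tau-\tau'|/\alpha_0$.

**The term $\eta_*$.** This is the standard two-point argument [5]. Keep the topics $\mu(0)$, and compare $\alpha(0)$ with $\alpha(\tau)$. The laws of one document have KL divergence at most $C\tau^2$. So the corpora are within $C\sqrt N\tau$ in total variation, and they can be coupled to differ in at most $CN\tau$ documents on average.

For $\delta\le\epsilon$, one replacement moves the output law by at most $3\epsilon$ in total variation. With $\tau=c\eta_*$, the two output laws are therefore within $1/4$. The loss cannot then be below $\tau/2$ with probability $2/3$ under both models.

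It remains to prove the second term, and we may assume $\eta_r\ge N^{-1/2}$.

**Moments of the models.** Let $y=((x_i-1/k)/s)_{i<k}$. Each $y_i$ equals $\langle u,x\rangle$ for some $u\in C\mathcal E_{\vartheta_\tau\vartheta_{\tau'}}$, and $\rho(\vartheta_\tau,\vartheta_{\tau'})\le C|\tau-\tau'|$. Use Lemma 14 and polarization, which costs at most a factor $e^j$. For $|\beta|=j$ we get

$$\mathbb E_\tau(y^\beta)^2\le(C\sqrt j)^{2j},\qquad|\mathbb E_\tau y^\beta-\mathbb E_{\tau'}y^\beta|\le|\tau-\tau'|(C\sqrt j)^j.\tag{9}$$

Let $v=(y^\beta)_{1\le|\beta|\le2}\in\mathbb R^m$. Its mean $\bar v$ does not depend on $\tau$. We claim that $\mathrm{Cov}_\tau(v)\succeq cI$.

To see this, let $f(y)=\langle w,v\rangle$ with $\|w\|=1$, and put $\bar y=\mathbb E[y\mid\theta]$. The conditional covariance of $y$ is a block of $(\mathrm{diag}\,p-pp^\top)/(Ls^2)$. Since $Ls^2\ge1$ and $\|p-o\|\le Cs$,

$$\mathbb E[f(y)\mid\theta]=f(\bar y)+\text{constant}+O(s).$$

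The law of $\bar y$ has a density, does not depend on $s$, and varies continuously with $\tau$. By compactness, $\mathrm{Var}f(\bar y)\ge c$. The claim follows for small $s$.

Since $v$ also has bounded third moments, its characteristic function has modulus at most $e^{-c\|\omega\|^2}$ for $\|\omega\|\le c$. By (E3), a sum of at least $N/2$ independent copies of $v$ falls in any given unit cube with probability at most $CN^{-m/2}$.

**Typical corpora in the same cube are close.** Put

$$\tau_1=\tau_0\min\{1,\eta_r\},\qquad T=\lceil C_3(r^{k-1}+1/\epsilon)\rceil.$$

First suppose $T\le N/2$. Let $X_0$ consist of the first $N_0=N-T$ documents of $X$. With $K=K(k)$ from (1), call $X$ *typical for $\tau$* if

$$\|X_0[v]-N_0\bar v\|\le C\sqrt N\quad\text{and}\quad\sum_{j=3}^r\frac{(Krs)^j}{j!}\max_{|\beta|=j}\big|X_0[y^\beta]-N_0\mathbb E_\tau y^\beta\big|\le C(rs)^3\sqrt N.$$

There are at most $k^j$ monomials of degree $j$, and $rs\le1$. So (9) and Markov's inequality show that $X$ is typical with probability at least $0.97$ under $\vartheta_\tau$.

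Tile $\mathbb R^m$ by unit cubes. Suppose $X,X'$ are typical for $\tau,\tau'\in[0,\tau_1]$, and that $X_0[v]$ and $X_0'[v]$ lie in the same cube. For the pair $X_0,X_0'$ we then have $\Delta_1\le s$ and $\Delta_2\le s^2$. By typicality and (9),

$$\sum_{j=1}^r\frac{(Kr)^j}{j!}\Delta_j\le C\Big(1+(rs)^3\big(\sqrt N+N\tau_1\big)\Big)\le\frac C\epsilon.$$

The last step uses $(rs)^3=1/(\epsilon N\eta_r)$ and $\eta_r\ge N^{-1/2}$. These constants do not depend on $C_3$. So for large $C_3$, (1) and (3) give $\mathrm{dist}_r(X,X')\le2T$. On $\Omega_L$, use (2) in place of (1) and let $C_3$ depend on $r$.

**Packing.** Consider the $M$ values $\tau=i\tau_1/M$, $1\le i\le M$. Let $E_\tau$ be the set of outputs with loss below $\tau_1/(2M)$ against $\vartheta_\tau$. These sets are disjoint. Suppose a private mechanism of order $r$ lands in $E_\tau$ with probability at least $2/3$ under each $\vartheta_\tau$.

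Call $X$ *good for $\tau$* if it is typical for $\tau$ and $\mathbb P[\mathcal A(X)\in E_\tau]\ge1/2$. Under $\vartheta_\tau$, this has probability at least $1/3-0.03$. Hence the good corpora for $\tau$ occupy at least $cN^{m/2}$ cubes.

All these cubes meet one ball of radius $C\sqrt N$ that does not depend on $\tau$, and only $CN^{m/2}$ cubes do so. Some cube is therefore occupied for $M'\ge cM$ values of $\tau$. This gives $M'$ corpora $X_\tau$, pairwise within $\mathrm{dist}_r\le2T$, with $\mathbb P[\mathcal A(X_\tau)\in E_\tau]\ge1/2$. If $T>N/2$, the same conclusion is immediate, since all corpora are within distance $N$.

Fix one of these corpora, $X_*$. If $2T\delta e^{2\epsilon T}\le1/4$, then (E4) gives

$$\mathbb P[\mathcal A(X_*)\in E_\tau]\ge\tfrac14e^{-2\epsilon T}$$

for $M'$ disjoint sets. This is impossible for $M=\lceil Ce^{2\epsilon T}\rceil$.

Finally, $\epsilon T\le C(1+\epsilon r^{k-1})$. So the error is at least $\tau_1/(2M)\ge c\min\{1,\eta_r\}e^{-C\epsilon r^{k-1}}$. Since $2Te^{2\epsilon T}\le e^{4\epsilon T}/\epsilon$, the stated condition on $\delta$ suffices.

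For Remark 11, define $E_\tau$ instead by topic error below $s\tau_1/(2\alpha_0M)$. These sets are also disjoint, and the rest is unchanged. ∎

### D.2 Proof of Corollary 9

Suppose $r^{k-1}\le c'\log(1/s)/\epsilon$ with $c'\le1$. For small $s$ we have $r\le1/s$ and

$$\eta_r\ge\frac{\epsilon^2}{s\log^3(1/s)}\ge1.$$

Theorem 7 gives $\mathrm{Err}_r\ge c\,s^{Cc'}\ge s^{0.01}\ge N^{-0.01}$ when $c'$ and $s$ are small.

Now let $r=\lceil C'\log(1/s)/\epsilon\rceil$. For small $s$, $r\le s^{-1/2}\le N$. For large $C'$ we have $e^{-c\epsilon r}\le s^3$, so Theorem 6 gives $\mathrm{Err}_r\le C\eta_*$. This is at most $C/\sqrt N$ because $\epsilon\sqrt N\ge1$. Larger orders follow by monotonicity. ∎

## E. Some Useful Theorems

**(E1) LDA moment identities [1, 2].** Let $\theta\sim\mathrm{Dir}(\alpha)$ and let $B$ have columns $b_i$. For $j=2,3$, the tensor $\sum_i\alpha_ib_i^{\otimes j}$ is a polynomial in the tensors $\mathbb E(B\theta)^{\otimes l}$, $l\le j$, with coefficients depending only on $\alpha_0$. If the columns are linearly independent, these two tensors determine $(B,\alpha)$ up to relabeling.

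**(E2) V. A. Markov's coefficient inequality.** If $f(y)=\sum_{j\le r}f_jy^j$ is a real polynomial, then $|f_j|\le(r^j/j!)\sup_{[-1,1]}|f|$.

**(E3) Esseen's inequality [12].** For a random vector $Z\in\mathbb R^m$, a unit cube $Q$ and $\omega_0>0$,

$$\mathbb P[Z\in Q]\le C(m,\omega_0)\int_{\|\omega\|\le\omega_0}\big|\mathbb Ee^{\mathrm i\langle\omega,Z\rangle}\big|\,d\omega.$$

**(E4) Group privacy.** If $\mathcal A$ is $(\epsilon,\delta)$-DP, has order $r$, and $\mathrm{dist}_r(X,X')\le T$, then iterating Definition 1 gives

$$\mathbb P[\mathcal A(X)\in E]\le e^{\epsilon T}\big(\mathbb P[\mathcal A(X')\in E]+T\delta\big).$$
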